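\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Range Penalization Needs Only Three Moments:\\ Sharp Error Rates in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
She, Hu and Sun proposed group range penalization for federated learning and bounded its prediction error under sub-Gaussian noise. For the same estimator, and under the same regularity conditions on the loss and the design, we prove a smaller bound that needs only three moments of the noise. The bound allows client-specific noise scales, contains no logarithm, and uses a sparse eigenvalue in place of the operator norm of the design. The proof approximates the noise by a dual feasible vector, constructed by a truncated version of the Lovett--Meka random walk. For the identity design we determine the worst-case rate under $q$ moments for every $q\in[2,3]$ and every extreme-value pattern. Over signals with large polar clusters, no convex penalty has a better rate than the range penalty, and every convex penalty needs three moments to reach the Gaussian rate. The centered group lasso needs at least four.
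\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that $m$ clients hold separate data on the same $p$ features, and let $\beta_j\in\mathbb R^m$, the $j$th \emph{row} of $\beta$, collect their coefficients for feature $j$. In a partially personalized model most rows are uniform, that is, constant across clients. She, Hu and Sun \cite{SHS} estimate such a model by solving
\begin{equation}\label{est}
\min_\beta\ \ell(X\beta)+\lambda\sum_{j=1}^p\big(\max_k\beta_{jk}-\min_k\beta_{jk}\big),
\end{equation}
where $\ell$ is a loss and $X$ is the joint design. The penalty selects the uniform rows and clusters the other rows at their extreme values, an effect they call polar clustering.

Their main result \cite[Theorems 6 and 8]{SHS} bounds the prediction error. For least squares with sub-Gaussian noise of scale $\sigma$, it reads
\begin{equation}\label{old}
\EE\|X(\hat\beta-\beta^*)\|^2\lesssim \frac{\|X\|^2}{\kappa^2}\,\sigma^2(m^2+m\log p)\,\tau_*^2+\sigma^2(M^*+p).
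\end{equation}
Here $\kappa$ is a compatibility constant, $\tau_*^2$ is the sum of the reciprocal sizes of the extreme clusters in the nonuniform rows of $\beta^*$, and $M^*$ counts the entries that are not extreme. They remark that sub-Weibull noise can be treated similarly, and leave heavy tails and unequal noise scales to future work. Another limitation is the factor $\|X\|^2$. With unit columns and $n$ observations per client it is at least $p/n$, so it is large precisely when clients must pool their data.

Related penalties have a longer history. The block $\ell_1/\ell_\infty$ penalty was studied under Gaussian noise in \cite{NW}, and pairwise fusion across tasks was recently analyzed in \cite{LL}. The closest heavy-tailed result we know is that of Lounici et al.\ \cite[Section 8]{LPGT} for the multi-task group lasso. It assumes four moments and a condition on the design entries, and involves powers of $\log p$. Moment thresholds for other least squares problems appear in \cite{HW,KP}, and limits on convex penalties in a proportional asymptotic regime appear in \cite{CM}.

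This paper improves \eqref{old} to
\begin{equation}\label{new}
\EE\|X(\hat\beta-\beta^*)\|^2\lesssim \frac{\phi_*}{\kappa^2}\,\bar\sigma^2m^2\tau_*^2+\sigma^2p,
\end{equation}
where $\phi_*\le\|X\|^2$ is a sparse eigenvalue, and $\bar\sigma$ and $\sigma$ are the root mean square and the maximum of the clients' noise scales. The gains are as follows.
\begin{enumerate}
\item \underline{Heavy tails.} Bound \eqref{new} holds for independent errors with three moments, as well as for dependent sub-Gaussian errors. No condition on leverages or design entries is added, so the design need not average the noise.
\item \underline{Rate.} The logarithm disappears, and the tuning parameter no longer depends on $p$ or $\|X\|$. For Gaussian designs the bound improves by a factor that can be of order $m/\log m$, even under Gaussian noise.
\item \underline{Scope.} The general theorem covers the nonconvex losses of \cite{SHS} under the same regularity condition, and applies to every stationary point.
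\item \underline{Optimality.} For the identity design and $J$ nonuniform rows with large polar clusters, the best worst-case risk of any convex penalty under $q\in[2,3]$ moments is of order
\[
\sigma^2\big\{p+Jm+p^{2/q}(Jm)^{1-2/q}m^{6/q-2}\big\},
\]
and the range penalty attains it. This matches the Gaussian rate $\sigma^2(p+Jm)$ for all $p,J,m$ only when $q=3$.
\end{enumerate}

The proof has two parts. The deterministic part compares $\hat\beta$ with a noiseless solution, as van de Geer \cite{vdG} does for the lasso, and counts nearly active rows by a sparse eigenvalue argument as in \cite{BC}. It reduces the error to the distance from the noise to a polyhedron, a version of Bellec's noise barrier \cite{Bellec}. That the penalty need not dominate the noise in every coordinate is known for the lasso; see \cite{BLT,Bellec}. The main new step is a bound on this distance that holds for every design under moment conditions. It adapts the edge walk of Lovett and Meka \cite{LM} from discrepancy theory. Their walk takes small Gaussian steps, while ours takes heavy-tailed jumps, truncated according to a leverage that changes along the walk.

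Section \ref{sec:range} collects facts about the range, and Section \ref{sec:set} states the model and conditions. Section \ref{sec:main} gives the upper and lower bounds, and Section \ref{sec:sum} concludes. The remaining proofs are in the appendix.

\paragraph*{Notations} We write $\|\cdot\|$ for the Euclidean and operator norms, $[p]=\{1,\ldots,p\}$, $e_i$ for a coordinate vector, and $\one$ for the vector of ones. The constants $C,c$ and those implicit in $\lesssim$ and $\asymp$ are absolute. For $b\in\mathbb R^m$, $m\ge2$, let $\overline{\mathcal M}(b)$ and $\underline{\mathcal M}(b)$ be the index sets of its largest and smallest entries. For $\beta=(\beta_1,\ldots,\beta_p)$, let $\J(\beta)$ index the nonuniform rows, and put
\[
\tau^2(\beta)=\sum_{j\in\J(\beta)}\Big(\frac1{|\overline{\mathcal M}(\beta_j)|}+\frac1{|\underline{\mathcal M}(\beta_j)|}\Big).
\]
For the true $\beta^*$, write $\J^*=\J(\beta^*)$, $J^*=|\J^*|$ and $\tau_*=\tau(\beta^*)$. Note that $4J^*/m\le\tau_*^2\le2J^*$. Let $\Theta_J$ be the set of $\beta$ with at most $J$ nonuniform rows, each having at least $m/4$ entries at its maximum and at least $m/4$ at its minimum. On $\Theta_J$ we have $\tau^2\le8J/m$.

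\section{Range: Subgradients and Duality}\label{sec:range}
Let $\R(b)=\max_kb_k-\min_kb_k$ for a row, and $\R(\beta)=\sum_j\R(\beta_j)$. We use two elementary facts; see \cite[Theorems 2 and 5]{SHS}. First, subtracting the midrange from $b$ gives
\begin{equation}\label{dual}
|\ip{y}{b}|\le\tfrac12\|y\|_1\R(b)\qquad\text{if }\ip{\one}{y}=0.
\end{equation}
Second, $\partial\R(b)$ consists of the differences between a probability vector on $\overline{\mathcal M}(b)$ and a probability vector on $\underline{\mathcal M}(b)$. Every $s\in\partial\R(b)$ therefore satisfies
\begin{equation}\label{sub}
\ip{\one}{s}=0,\qquad\ip{s}{b}=\R(b),\qquad\|s\|_\infty\le1,\qquad\|s\|_1\le2,
\end{equation}
with $\|s\|_1=2$ when $b$ is nonuniform.

Let $s^*\in\partial\R(\beta^*)$ be the subgradient formed from uniform probability vectors. It vanishes outside $\J^*$, and $\|s^*\|=\tau_*$. The regularity conditions of \cite{SHS} are bounds on the directional derivative
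\[
\G(\alpha):=\max_{s\in\partial\R(\beta^*+\alpha)}\ip{s}{-\alpha}
=\sum_{j\in\J^*}\Big(\max_{k\in\underline{\mathcal M}(\beta_j^*+\alpha_j)}\alpha_{jk}-\min_{k\in\overline{\mathcal M}(\beta^*_j+\alpha_j)}\alpha_{jk}\Big)-\sum_{j\notin\J^*}\R(\alpha_j).
\]
Monotonicity of the subdifferential on the rows in $\J^*$ gives
\begin{equation}\label{Gbound}
\G(\alpha)\le\tau_*\|\alpha_{\J^*}\|-\sum_{j\notin\J^*}\R(\alpha_j).
\end{equation}

\section{Range-penalized Federated Learning with Heavy Tails}\label{sec:set}
The $N$ observations are divided among the clients. Let $x_{jk}\in\mathbb R^N$ be column $j$ of client $k$'s design, extended by zeros to the other clients. Put $X_j=[x_{j1},\ldots,x_{jm}]$ and $X=[X_1,\ldots,X_p]\ne0$. The design is deterministic, and by rescaling $\beta$ and $\lambda$ we assume $\|x_{jk}\|\le1$. The columns of $X_j$ have disjoint supports, so $\|X_j\|\le1$. In \eqref{old}, \eqref{new} and other comparisons with \cite{SHS}, the largest column norm is taken to be one.

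The loss $\ell$ is differentiable on $\mathbb R^N$ and depends on the responses. Define the effective noise, the gradient increment and the symmetrized Bregman function by
\[
\eps=-\nabla\ell(X\beta^*),\qquad g(\alpha)=\nabla\ell(X\beta^*+X\alpha)-\nabla\ell(X\beta^*),\qquad\bar\Delta(\alpha)=\tfrac12\ip{g(\alpha)}{X\alpha}.
\]
For least squares, $\ell(\eta)=\|y-\eta\|^2/2$, we have $\eps=y-X\beta^*$ and $g(\alpha)=X\alpha$. We call $\hat\beta$ \emph{stationary} if, with $\hat\alpha=\hat\beta-\beta^*$,
\begin{equation}\label{kkt}
X^T\{\eps-g(\hat\alpha)\}=\lambda\hat s\qquad\text{for some }\hat s\in\partial\R(\hat\beta).
\end{equation}
Every local minimizer of \eqref{est} is stationary. Pairing \eqref{kkt} with $\hat\alpha$ gives the basic inequality
\begin{equation}\label{basic}
2\bar\Delta(\hat\alpha)-\lambda\G(\hat\alpha)\le\ip{\eps}{X\hat\alpha}.
\end{equation}

Each theorem uses some of the following conditions. They are to hold almost surely for all $\alpha$, with deterministic $\varrho,\nu,\kappa>0$ and $B\ge0$:
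\begin{align}
&\|g(\alpha)\|\le\varrho\|X\alpha\|,\tag{L}\label{L}\\
&\bar\Delta(\alpha)\ge\tfrac\nu2\|X\alpha\|^2\quad\text{and}\quad\G(\alpha)\le(\tau_*/\kappa)\,\bar\Delta(\alpha)^{1/2},\tag{C}\label{C}\\
&\lambda\G(\alpha)\le2\bar\Delta(\alpha)-\tfrac\nu2\|X\alpha\|^2+B.\tag{R}\label{R}
\end{align}
The hypotheses of \cite[Theorem 6]{SHS} imply \eqref{L} and \eqref{C}. Those of \cite[Theorem 8]{SHS} are \eqref{L} and \eqref{R} with $B\asymp K\lambda^2\tau_*^2+\sigma^2(M^*+p)$ for some $K>0$; they do not require a convex loss. Applying \eqref{L} and \eqref{R} to large multiples of $\alpha$ shows that $\nu\le2\varrho$. We may thus enlarge $\varrho$ by at most a factor two and assume
\[
\chi:=\varrho/\nu\ge1.
\]

We consider two noise models.
\begin{itemize}
\item[(M$_q$)] Here $2\le q\le3$. The noise of client $k$ is $\sigma_kH_k\xi_k$, where $\sigma_k>0$ and $H_k$ is a deterministic matrix with $\|H_k\|\le1$. All entries of $\xi=(\xi_1,\ldots,\xi_m)$ are independent and centered, with $q$th absolute moment at most one.
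\item[(SG)] The vector $\eps$ is centered and $\EE\exp(\ip{a}{\eps}^2/\sigma^2)\le2$ for every unit vector $a$. In this case we set $\sigma_k=\sigma$.
\end{itemize}
Model (SG) is that of \cite{SHS}. In (M$_q$), $H_k=I$ gives independent errors, and other choices allow linear dependence within a client. Put
\[
\sigma=\max_k\sigma_k,\qquad v=\sum_k\sigma_k^2=m\bar\sigma^2.
\]

Finally, let $\phi(d)=\max_{|S|\le d}\|X_S\|^2$, where $X_S=[X_j]_{j\in S}$. This is the largest $d$-sparse eigenvalue among the clients' Gram matrices. For $x\ge0$, define
\[
\phi[x]=\phi(d_x),\qquad d_x=\min\{d\in\mathbb N: d\ge1,\ d>x\phi(d)\}.
\]
Since $\phi(d)\le\|X\|^2$, the integer $d_x$ exists and $\phi[x]\le\|X\|^2$ for every design.

\section{Main Results of Nonasymptotic Analysis}\label{sec:main}
\subsection{Statistical Error}
We start with losses that are strongly convex in the linear predictor. All upper bounds hold simultaneously over the stationary points.

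\begin{theorem}\label{thm:sc}
Assume \eqref{L}, \eqref{C}, and either \textup{(M$_3$)} or \textup{(SG)}. Let $\lambda=480\chi\sum_k\sigma_k$ and $\phi_*=\phi[\varrho m\tau_*^2/\kappa^2]$. Then
\[
\frac\nu2\,\EE\|X(\hat\beta-\beta^*)\|^2\le\EE\bar\Delta(\hat\beta-\beta^*)\lesssim\frac{\chi(\chi+\phi_*)}{\kappa^2}\,\bar\sigma^2m^2\tau_*^2+\frac{\sigma^2p}{\nu}.
\]
\end{theorem}

\begin{remark}[\textbf{Error Rate}]
For least squares, $\chi=\nu=1$ and the theorem gives \eqref{new}. If $\beta^*\in\Theta_J$ and $\phi_*/\kappa^2$ is bounded, the rate is $J\sum_k\sigma_k^2+\sigma^2p$. For a general loss, the factor corresponding to $\chi(\chi+\phi_*)$ in \cite[Theorem 6]{SHS} is at least $\chi^2\|X\|^2$, and is multiplied by $1+(\log p)/m$. We have not optimized the numerical constants.
\end{remark}

The general theorem allows a nonconvex loss and fewer moments. As in \cite{SHS}, it also controls the pattern complexity $\tau^2(\hat\beta)$. Write
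\[
\Err=\|X(\hat\beta-\beta^*)\|^2+\frac{\lambda^2\tau^2(\hat\beta)}{\varrho^2\|X\|^2}.
\]

\begin{theorem}\label{thm:gen}
Assume \eqref{L} and \eqref{R}, with $\lambda\ge480\chi\sum_k\sigma_k$. Let
\[
\phi_*=\phi[4m\varrho B/\lambda^2],\qquad F=\frac B\nu\Big(1+\frac{\chi\phi_*m^2\bar\sigma^2}{\lambda^2}\Big).
\]
(i) Under \textup{(M$_q$)},
\[
\EE\Err\lesssim F+\frac{p}{\nu^2}\Big\{\sigma^2+m\bar\sigma^2\Big(\frac{\chi\sigma}{\lambda}\Big)^{q-2}\Big\}.
\]
In particular, $\EE\Err\lesssim F+\sigma^2p/\nu^2$ under \textup{(M$_3$)}.

\noindent(ii) Under \textup{(SG)}, for each $t\ge0$, $\Err\lesssim F+\sigma^2(p+t)/\nu^2$ with probability at least $1-e^{-t}$.
\end{theorem}

The tuning parameter of \cite[Theorem 8]{SHS} exceeds a large multiple of $\chi\|X\|\sigma m$. At that value $F\le2B/\nu$, and part (ii) with $t=p$ recovers both of its high-probability bounds. Theorem \ref{thm:gen} admits smaller $\lambda$ and heavier tails.

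The proof uses the subspace $\mathcal W=\spn\{X\beta^*,X_1\one,\ldots,X_p\one\}$, of dimension at most $2p$, and the polyhedra
\[
\K(T,\mu)=\big\{u\in\mathcal W^\perp:\ X_j^Tu=0\ \text{for }j\in T,\ \ \|X_j^Tu\|_1\le\mu\ \text{for }j\in[p]\big\}.
\]
The penalty can absorb a noise vector in $\K(T,\mu)$. Heavy-tailed noise may violate many of the constraints, but the first lemma shows that it lies close to a vector that violates none. The lemma needs no regularity condition on $X$.

\begin{lemma}\label{lem:noise}
Let $T\subset[p]$ be deterministic, $\mu\ge20\sum_k\sigma_k$, and $z=\dist(\eps,\K(T,\mu))$.

\noindent(i) Under \textup{(M$_q$)}, $\EE z^2\le16\{2\sigma^2p+v|T|+7vp(20\sigma/\mu)^{q-2}\}$.

\noindent(ii) Under \textup{(SG)}, $z^2\le24\sigma^2(3p+m|T|+t)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Part (ii) is proved in the appendix. For (i), rescale so that $\sigma=1$, and put $\Lambda=\mu/20$. Then
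\begin{equation}\label{scale}
1\le v\le\textstyle\sum_k\sigma_k\le\Lambda.
\end{equation}
Write $\eps=HD\xi$, where $H$ is block diagonal with blocks $H_k$, and $D$ equals $\sigma_kI$ on block $k$. Let $N'$ be the length of $\xi$. Put $a_{jk}=H^Tx_{jk}$ and $A_j=[a_{j1},\ldots,a_{jm}]$. The vector $a_{jk}$ is supported on block $k$ and has norm at most one, so $\|A_j\|\le1$.

For $S\subset[p]$, let $P_S$ be the orthogonal projection onto $V_S=\spn\{a_{jk}:j\in S,\ k\in[m]\}$, and let $P=P_{[p]}$. Each $P_S$ is block diagonal, with blocks of rank at most $|S|$. The subspace $W=DH^T\mathcal W$ lies in $V_{[p]}$, because $DH^Tx_{jk}=\sigma_ka_{jk}$. Let $Q_S$ be the orthogonal projection onto $(I-P_S)W$. It has rank at most $2p$, and
\[
\Pi_S=I-P_S-Q_S
\]
is the orthogonal projection onto $(V_S+W)^\perp$.

\emph{Step 1: resampling.} We use symmetrization and a discrete form of the Poissonization device of empirical process theory \cite{vdVW}. Take independent copies $\xi^{(l)},\tilde\xi^{(l)}$, $l\ge1$, of $\xi$, with $\xi^{(1)}=\xi$. Independently draw $i_1,\ldots,i_{N'}$ uniformly from $[N']$, with replacement. If time $t$ is the $l$th visit to coordinate $i_t$, let $\zeta_t$ be coordinate $i_t$ of $(\xi^{(l)}-\tilde\xi^{(l)})/2$.

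The pairs $(i_t,\zeta_t)$ are independent and identically distributed; let $(\mathcal F_t)$ be their filtration. Given $i_t$, the variable $\zeta_t$ is symmetric with $q$th absolute moment at most one. Only first visits involve $\xi$, so $Y=\sum_t\zeta_te_{i_t}$ satisfies
\begin{equation}\label{couple}
\EE[Y\mid\xi]=\gamma\xi,\qquad\gamma=\tfrac12\{1-(1-1/N')^{N'}\}\ge\tfrac14.
\end{equation}

\emph{Step 2: the walk.} For $y\in\mathbb R^m$, let $\Phi(y)=\sum_k\sigma_k(1+y_k^2)^{1/2}$. Then $\Phi(0)\le\Lambda$ and $|\partial_k\Phi|\le\sigma_k$, and the Hessian is diagonal with $k$th entry in $[0,\sigma_k]$.

Start from $w_0=0$ and $S_0=T$. At time $t$, write $S=S_{t-1}$ and define the leverages and truncation levels
\[
h_i=\|Q_Se_i\|^2,\qquad\theta_i=\frac{\Lambda}{1+vh_i}.
\]
These are $\mathcal F_{t-1}$-measurable, and $\sum_ih_i\le2p$. Set
\[
\zeta_t'=\zeta_t1\{|\zeta_t|\le\theta_{i_t}\},\qquad w_t=w_{t-1}+\zeta_t'\,\Pi_Se_{i_t},\qquad S_t=S\cup\{j:\Phi(A_j^Tw_t)>3\Lambda\}.
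\]
Thus $w_t\perp V_T+W$, and $A_j^Tw_t$ is frozen once $j$ enters $S_t$. Given $\mathcal F_{t-1}$ and $i_t=i$, both $\zeta_t'$ and $\zeta_t-\zeta_t'$ are symmetric, and their conditional moments satisfy
\begin{equation}\label{mom}
\EE\zeta_t'^2\le1,\qquad\EE\zeta_t'^4\le\theta_i^{4-q},\qquad\EE(\zeta_t-\zeta_t')^2\le\theta_i^{2-q}.
\end{equation}

Fix $j$, and decompose $A_j^T\Pi_Se_i=c_i-b_i$, where $c_i=A_j^T(I-P_S)e_i$ and $b_i=A_j^TQ_Se_i$. Since $P_S$ is block diagonal, $c_i$ has at most one nonzero entry, of absolute value at most one. Also $\|b_i\|^2\le h_i$. The increment $\delta_t=\Phi(A_j^Tw_t)-\Phi(A_j^Tw_{t-1})$ therefore obeys, with $i=i_t$,
\[
|\delta_t|\le\theta_i(1+\sqrt{vh_i})\le2\Lambda.
\]
The potential of a row stops changing as soon as it exceeds $3\Lambda$. Hence, surely,
\begin{equation}\label{feas}
\sum_k\sigma_k|\ip{a_{jk}}{w_{N'}}|\le\Phi(A_j^Tw_{N'})\le5\Lambda\qquad\text{for all }j.
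\end{equation}

\emph{Step 3: few rows freeze.} For any orthogonal projection $\Pi$ and vector $a$, we have $\sum_i\ip{a}{\Pi e_i}^2\le\|a\|^2$. Consequently, for each $k$ and each $y\in\mathbb R^m$,
\begin{equation}\label{pars}
\sum_ic_{ik}^2\le1,\qquad\sum_ib_{ik}^2\le1,\qquad\sum_i(c_{ik}-b_{ik})^2\le1,\qquad\sum_i\ip{y}{b_i}^2\le\|y\|^2.
\end{equation}
Taylor's formula and symmetry bound the drift:
\begin{equation}\label{drift}
\EE[\delta_t\mid\mathcal F_{t-1}]\le\frac1{2N'}\sum_{i,k}\sigma_k(c_{ik}-b_{ik})^2\le\frac{\Lambda}{2N'}.
\end{equation}

For the variance, let $y=\nabla\Phi(A_j^Tw_{t-1})$, so that $\|y\|^2\le v$. Apply Taylor's formula to the move $-\zeta_t'b_i$, and then the Lipschitz bound to the move $\zeta_t'c_i$. This gives
\[
|\delta_t|\le|\zeta_t'|\,|\ip{y}{b_i}|+\frac{\zeta_t'^2}{2}\sum_k\sigma_kb_{ik}^2+|\zeta_t'|\sum_k\sigma_k|c_{ik}|,\qquad i=i_t.
\]
The last sum has at most one nonzero term, and $(\sum_k\sigma_kb_{ik}^2)^2\le h_i\sum_k\sigma_k^2b_{ik}^2$. Since $q\le3$, the choice of $\theta_i$ gives
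\[
\theta_i^{4-q}h_i=\theta_i^{3-q}\,(\theta_ih_i)\le\Lambda^{4-q}/v.
\]
By \eqref{scale}, \eqref{mom} and \eqref{pars},
\begin{equation}\label{var}
\EE[\delta_t^2\mid\mathcal F_{t-1}]\le\frac3{N'}\Big(v+\frac{\Lambda^{4-q}}4+v\Big)\le\frac{7\Lambda^{4-q}}{N'}.
\end{equation}

The potential starts at or below $\Lambda$, and its accumulated drift is at most $\Lambda/2$ by \eqref{drift}. A row $j\notin T$ can thus enter $S_{N'}$ only if the martingale $\sum_{t'\le t}(\delta_{t'}-\EE[\delta_{t'}\mid\mathcal F_{t'-1}])$ exceeds $3\Lambda/2$ at some time. By Kolmogorov's maximal inequality and \eqref{var}, this has probability at most $4\Lambda^{2-q}$. Hence
\begin{equation}\label{size}
\EE|S_{N'}|\le|T|+4p\Lambda^{2-q}.
\end{equation}

\emph{Step 4: the cost of projection and truncation.} Since $P(P_S+Q_S)=P_S+Q_S$,
\[
DP(Y-w_{N'})=\sum_t\big\{\zeta_t'\,D(P_{S_{t-1}}+Q_{S_{t-1}})e_{i_t}+(\zeta_t-\zeta_t')\,DPe_{i_t}\big\}.
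\]
The summands are martingale differences, and in each of them at most one of the two terms is nonzero. The block structure gives
\[
\sum_i\|D(P_S+Q_S)e_i\|^2\le v|S|+2p,\qquad\sum_i\|DPe_i\|^2\le vp,\qquad\|DPe_i\|\le1.
\]
As $0\le q-2\le1$, it follows that
\[
\sum_i\theta_i^{2-q}\|DPe_i\|^2\le\Lambda^{2-q}\sum_i(1+vh_i)\|DPe_i\|^2\le3vp\Lambda^{2-q}.
\]
Summing over $t$ and using \eqref{mom} and \eqref{size}, we obtain
\begin{equation}\label{cost}
\EE\|DP(Y-w_{N'})\|^2\le2p+v|T|+7vp\Lambda^{2-q}.
\end{equation}

\emph{Step 5: return to $\eps$.} Let $w=\gamma^{-1}\EE[w_{N'}\mid\xi]$ and $u=\eps-HDP(\xi-w)$. For $x$ in the column space of $X$, we have $DH^Tx\in V_{[p]}$, and so $\ip{x}{u}=\ip{DH^Tx}{w}$. Therefore $u\perp\mathcal W$, and $X_j^Tu=0$ for $j\in T$. By \eqref{feas}, $\|X_j^Tu\|_1\le5\Lambda/\gamma\le\mu$ for all $j$. Thus $u\in\K(T,\mu)$. Finally, \eqref{couple} and Jensen's inequality give
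\[
\EE\|\eps-u\|^2\le\gamma^{-2}\,\EE\|DP(Y-w_{N'})\|^2,
\]
and \eqref{cost} completes the proof.
\end{proof}

The second lemma converts this distance into an error bound. Condition \eqref{R} leaves no spare fraction of the penalty with which to absorb the noise. We obtain that fraction from a noiseless quadratic problem.

\begin{lemma}\label{lem:det}
Assume \eqref{L} and \eqref{R} with $\lambda>0$, and let $\phi_*$ be as in Theorem \ref{thm:gen}. There is a deterministic $T\subset[p]$ with $|T|\le4m\varrho B\phi_*/\lambda^2$ such that, for $z=\dist(\eps,\K(T,\lambda/(24\chi)))$, every stationary point satisfies
\[
\Err\lesssim B/\nu+z^2/\nu^2,\qquad\ip{\eps}{X\hat\alpha}\lesssim B+z^2/\nu.
\]
\end{lemma}

\begin{proof}
Let $\bar\beta$ minimize $\varrho\|X(\beta-\beta^*)\|^2+\lambda\R(\beta)$. This is a quadratic program that is bounded below, so a minimizer exists \cite{FW}. Put $\bar\alpha=\bar\beta-\beta^*$, $\bar a=\|X\bar\alpha\|$ and $\bar g=2\varrho X\bar\alpha$. Then $-X^T\bar g=\lambda\bar s$ for some $\bar s\in\partial\R(\bar\beta)$. By \eqref{R} and \eqref{L},
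\[
2\varrho\bar a^2=\lambda\ip{\bar s}{-\bar\alpha}\le\lambda\G(\bar\alpha)\le\varrho\bar a^2+B.
\]
Hence $\varrho\bar a^2\le B$ and $\|\bar g\|^2\le4\varrho B$.

Let $T=\{j:\|\bar s_j\|_1>1\}$ and $x=4m\varrho B/\lambda^2$. Every $S\subset T$ satisfies $|S|\lambda^2/m\le\|X_S^T\bar g\|^2$, and hence $|S|\le x\phi(|S|)$. So $T$ has no subset of size $d_x$, and $|T|\le x\phi(|T|)\le x\phi_*$. The rows $\bar\beta_j$ with $j\notin T$ are uniform, because $\|\bar s_j\|_1<2$.

Write $\eps=u+r$, with $u\in\K(T,\lambda/(24\chi))$ and $\|r\|=z$. Put $a=\|X\hat\alpha\|$, $g=g(\hat\alpha)$ and $\Gamma=\lambda\sum_{j\notin T}\R(\hat\beta_j)$. The definition of $\K$ and \eqref{dual} give
\begin{equation}\label{u}
\ip{u}{X\beta^*}=\ip{u}{X\bar\beta}=0,\qquad\ip{u}{X\hat\beta}\le\Gamma/(48\chi).
\end{equation}

Each term $\ip{\hat s_j-\bar s_j}{\hat\beta_j-\bar\beta_j}$ is nonnegative. For $j\notin T$ it equals $\R(\hat\beta_j)-\ip{\bar s_j}{\hat\beta_j}$, which is at least $\R(\hat\beta_j)/2$ by \eqref{dual}. Summing, and using \eqref{kkt} and \eqref{u},
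\[
\frac\Gamma2\le\ip{\eps-g+\bar g}{X(\hat\beta-\bar\beta)}\le\frac\Gamma4+(z+\varrho a+2\varrho\bar a)(a+\bar a).
\]
The last product is at most $z^2/\varrho+3\varrho a^2+4\varrho\bar a^2$, so $\Gamma\le4z^2/\varrho+12\varrho a^2+16B$. Now \eqref{R}, \eqref{basic} and \eqref{u} yield
\[
\frac\nu2a^2-B\le\ip{\eps}{X\hat\alpha}\le za+\frac{\Gamma}{48\chi}\le\Big(\frac{\nu a^2}8+\frac{2z^2}\nu\Big)+\frac{z^2}{12\nu}+\frac{\nu a^2}4+\frac B3.
\]
Thus $a^2\le11B/\nu+17z^2/\nu^2$, and the bound on $\ip{\eps}{X\hat\alpha}$ follows.

For $j\in\J(\hat\beta)$, consider $X_j^T(r-g)=\lambda\hat s_j-X_j^Tu$. Its entries sum to at least $\lambda/2$ over $\overline{\mathcal M}(\hat\beta_j)$ and to at most $-\lambda/2$ over $\underline{\mathcal M}(\hat\beta_j)$. The Cauchy--Schwarz inequality gives $\lambda^2\tau^2(\hat\beta)\le4\|X\|^2(z+\varrho a)^2$. Since $\varrho\ge\nu$, this bounds the second term of $\Err$.
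\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:gen} and \ref{thm:sc}]
Apply Lemma \ref{lem:noise} with the set $T$ of Lemma \ref{lem:det} and $\mu=\lambda/(24\chi)$. We have $B/\nu+v|T|/\nu^2\le4F$, and $v\chi\sigma/\lambda\le\sigma^2$ because $v\le\sigma\sum_k\sigma_k$. Theorem \ref{thm:gen} follows.

Under \eqref{C}, $\lambda\G\le\bar\Delta+B$ with $B=\lambda^2\tau_*^2/(4\kappa^2)$, which implies \eqref{R}. By \eqref{basic} and Lemma \ref{lem:det},
\[
\bar\Delta(\hat\alpha)\le B+\ip{\eps}{X\hat\alpha}\lesssim B+z^2/\nu.
\]
Under either noise model $\EE z^2\lesssim\sigma^2p+v|T|$, and $|T|\le\varrho m\tau_*^2\phi_*/\kappa^2$. Since $\sum_k\sigma_k\le m\bar\sigma$, Theorem \ref{thm:sc} follows.
\end{proof}

If the regularity condition has the slack customary in lasso theory \cite{BRT}, both the Lipschitz condition and the sparse eigenvalue can be dropped.

\begin{theorem}\label{thm:slack}
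Let $\lambda\ge20\sum_k\sigma_k$, and assume that almost surely, for all $\alpha$,
\begin{equation}\label{slack}
\lambda\G(\alpha)+\frac\lambda2\sum_{j\notin\J^*}\R(\alpha_j)\le2\bar\Delta(\alpha)-\frac\nu2\|X\alpha\|^2+B.
\end{equation}
Under \textup{(M$_q$)},
\[
\EE\|X(\hat\beta-\beta^*)\|^2\lesssim\frac B\nu+\frac{\sigma^2p+vJ^*+vp(\sigma/\lambda)^{q-2}}{\nu^2}.
\]
Under \textup{(M$_3$)} or \textup{(SG)}, the bound holds without the term $vp(\sigma/\lambda)^{q-2}$.
\end{theorem}

\begin{corollary}\label{cor:gauss}
Consider least squares in which the clients have independent $n\times p$ designs with i.i.d.\ $\mathcal N(0,1/n)$ entries. Let $1\le J\le p$ and $n\ge C\{J\log(ep/J)+\log m+p/m\}$. Assume \textup{(M$_3$)} or \textup{(SG)} conditionally on $X$, and take $\lambda=40\sum_k\sigma_k$. With probability at least $1-Ce^{-cn}$ over $X$,
\[
\sup_{\beta^*\in\Theta_J}\EE\big[\|X(\hat\beta-\beta^*)\|^2\mid X\big]\lesssim J\sum_k\sigma_k^2+\sigma^2p.
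\]
\end{corollary}

\begin{remark}[\textbf{Small Local Samples}]\label{rem:gain}
On the event used in Corollary \ref{cor:gauss}, $\|X\|^2\ge p/(4n)$, and \eqref{C} forces $\kappa^2\le2$ whenever $J^*\ge1$; see the appendix. For $J^*=J$, the bound \eqref{old} is therefore at least of order $\sigma^2Jm\,p/n$. With $p=Jm$ and $n\asymp J\log m$, it is at least of order $\sigma^2p\,m/\log m$, while the corollary gives $\sigma^2p$.
\end{remark}

\subsection{Matching Lower Bounds}
In this subsection each client has the identity design, the loss is quadratic, and $\sigma=1$. We thus observe $y=\beta^*+\eps\in\mathbb R^{pm}$. Let $\mathcal P_q$ be the class of noise laws with i.i.d.\ centered entries whose $q$th absolute moment is at most one. Write $\hat\beta_\lambda$ for the solution of \eqref{est}. The first result determines its risk for every extreme-value pattern.

\begin{theorem}\label{thm:exact}
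Let $2\le q\le3$, let $\beta^0$ have $\tau=\tau(\beta^0)>0$, and put
\[
\Psi_q=p+\min\{pm,\,m^2\tau^2\}+(pm)^{2/q}\tau^{2-4/q}.
\]
(i) There is $\lambda\ge0$, depending only on $p,m,q,\tau$, such that $\EE\|\hat\beta_\lambda-\beta^*\|^2\lesssim\Psi_q$ for all laws in $\mathcal P_q$ and all $\beta^*$ with $\tau_*=\tau$.

\noindent(ii) There are a law in $\mathcal P_q$ and a positive multiple $\beta^*$ of $\beta^0$ such that $\inf_{\lambda\ge0}\EE\|\hat\beta_\lambda-\beta^*\|^2\gtrsim\Psi_q$. If $\tau\ge1$, then also $\EE\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta^*\|^2\gtrsim\Psi_q$.
\end{theorem}

For $q=3$ the last term is $p^{2/3}(m^2\tau^2)^{1/3}$, so $\Psi_3\asymp p+\min\{pm,m^2\tau^2\}$. Both terms of \eqref{new} are therefore necessary, up to the level $pm$ achieved without a penalty. When $\tau\ge1$, part (ii) also covers every data-driven choice of $\lambda$.

Changing the penalty cannot lower the moment requirement. For a proper closed convex function $f$ on $\mathbb R^{pm}$, let $\hat\beta^f$ minimize $\|y-\beta\|^2/2+f(\beta)$. The function $f$ need not be separable or symmetric, and may depend on $p,m,J,q$.

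\begin{theorem}\label{thm:all}
For $m\ge4$, $1\le J\le p$ and $2\le q\le3$,
\[
\inf_f\ \sup_{\beta^*\in\Theta_J,\ \mathcal P_q}\EE\|\hat\beta^f-\beta^*\|^2\ \asymp\ p+Jm+p^{2/q}(Jm)^{1-2/q}m^{6/q-2}.
\]
This order is attained by $f=\lambda\R$ with $\lambda=20m+(pm^2/J)^{1/q}$. Under i.i.d.\ $\mathcal N(0,1/4)$ noise, every estimator has worst-case risk $\gtrsim p+Jm$ over $\Theta_J$.
\end{theorem}

At $p=Jm$, every convex penalty loses a factor of order at least $m^{6/q-2}$ relative to the Gaussian rate. This factor is unbounded for each $q<3$. The centered group lasso, which \cite{SHS} uses as a numerical benchmark, loses more.

\begin{theorem}\label{thm:cgl}
Let $m\ge4$, $p=Jm$, $2\le q\le4$, and $f_\lambda(\beta)=\lambda\sum_j\min_c\|\beta_j-c\one\|$. There are $\beta^*\in\Theta_J$ and a law in $\mathcal P_q$ such that
\[
\inf_{\lambda\ge0}\EE\|\hat\beta^{f_\lambda}-\beta^*\|^2\gtrsim p\,m^{4/q-1}.
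\]
\end{theorem}

\begin{remark}[\textbf{Range vs.\ Group Lasso}]
With three moments and $p=Jm$, the range estimator has worst-case risk of order $p$, and the centered group lasso at least of order $pm^{1/3}$. The reason is the shape of the dual balls. At the same shrinkage bias on $\Theta_J$, the range penalty absorbs centered noise in an $\ell_1$ ball with radius of order $m$, and the group lasso in an $\ell_2$ ball with radius of order $\sqrt m$. The first therefore removes isolated errors that are $\sqrt m$ times larger.
\end{remark}

\section{Summary}\label{sec:sum}
Group range penalization satisfies a smaller error bound than that of \cite{SHS}, under the same regularity conditions and with only three moments of the noise. For the identity design, its dependence on the extreme-value pattern and on the number of moments is now determined up to constants, and no convex penalty improves on it over $\Theta_J$.

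The heavy-tailed bounds are in expectation, and the tuning parameter requires upper bounds on the noise scales. The three-moment lower bound concerns least squares with a convex penalty; it does not apply to robust losses or to preprocessing of the data. We do not know whether Lemma \ref{lem:noise}(i) survives general nonlinear dependence within a client.

\appendices
\section{Further Technical Details}
\subsection{Proof of Lemma \ref{lem:noise}(ii)}
Let $\Pi$ be an orthogonal projection of rank $d$. A $1/2$-net of the unit sphere of its range, with at most $5^d$ points, shows that $\|\Pi\eps\|^2\le12\sigma^2(d+t)$ with probability at least $1-e^{-t}$. Let $E_S$ be the orthogonal projection onto the span of $\mathcal W$ and the columns of $X_{T\cup S}$. By a union bound over the $2^p$ subsets, with probability at least $1-e^{-t}$,
\[
\|E_S\eps\|^2\le12\sigma^2(3p+m|T|+m|S|+t)\qquad\text{for all }S\subset[p].
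\]
Choose $S$ to maximize $\|E_S\eps\|^2-24\sigma^2m|S|$. The maximum is nonnegative, so $12\sigma^2m|S|\le\|E_S\eps\|^2/2$. Hence $\|E_S\eps\|^2\le24\sigma^2(3p+m|T|+t)$.

Let $u=\eps-E_S\eps$. Then $u\perp\mathcal W$, and $X_j^Tu=0$ for $j\in T\cup S$. For every other $j$, maximality gives
\[
\|X_j^Tu\|^2\le\|E_{S\cup\{j\}}u\|^2=\|E_{S\cup\{j\}}\eps\|^2-\|E_S\eps\|^2\le24\sigma^2m.
\]
Thus $\|X_j^Tu\|_1\le5\sigma m\le\mu$, and $u\in\K(T,\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:slack}}
Let $z=\dist(\eps,\K(\J^*,\lambda))$ and $a=\|X\hat\alpha\|$. By \eqref{dual},
\[
\ip{\eps}{X\hat\alpha}\le za+\frac\lambda2\sum_{j\notin\J^*}\R(\hat\alpha_j).
\]
Together with \eqref{basic} and \eqref{slack}, this gives $\nu a^2/2\le B+za$. Hence $a^2\le4B/\nu+4z^2/\nu^2$, and Lemma \ref{lem:noise} applies. For $q=3$, use $v\sigma/\lambda\le\sigma^2$. \qed

\subsection{Proofs of Corollary \ref{cor:gauss} and Remark \ref{rem:gain}}
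We verify \eqref{slack} by the usual sorted-block argument \cite{BRT}; a version with a dense shared component also appears in \cite{LL}. For a $d_1\times d_2$ standard Gaussian matrix, with probability at least $1-2e^{-t^2/2}$, the largest singular value is at most $\sqrt{d_1}+\sqrt{d_2}+t$ and the smallest is at least $\sqrt{d_1}-\sqrt{d_2}-t$ \cite[Theorem II.13]{DS}.

Fix $S$ with $|S|=\min\{129J,p\}$, and suppose $\alpha_j=\eta_j\one/\sqrt m$ for $j\notin S$. Then $X\alpha=X_S\alpha_S+U\eta$, where $U$ has i.i.d.\ $\mathcal N(0,1/(nm))$ entries and is independent of $X_S$. Use the Gaussian bound with $t=c\sqrt n$, and a union bound over $S$ and the clients. With probability at least $1-Ce^{-cn}$, for every such $S$, the singular values of $X_S$ and $U$ lie in $[0.9,1.1]$, and the projection of $U$ onto the column space of $X_S$ has norm at most $0.1$. On this event,
\begin{equation}\label{rip}
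\tfrac12\|\alpha\|\le\|X\alpha\|\le2\|\alpha\|\qquad\text{whenever }|\J(\alpha)|\le129J.
\end{equation}

Now take any $\alpha$, and let $\Sigma=\sum_{j\notin\J^*}\R(\alpha_j)$. The centered version of $\alpha_j$ has norm at most $\sqrt m\,\R(\alpha_j)/2$. Sort the rows outside $\J^*$ by decreasing centered norm, and split them into consecutive groups of size $128J$. For $l\ge2$, let $\alpha^{(l)}$ consist of the centered rows of group $l$. Put $\alpha^{(1)}=\alpha-\sum_{l\ge2}\alpha^{(l)}$. Comparing each group with the preceding one gives
\[
\sum_{l\ge2}\|\alpha^{(l)}\|\le\frac12\Big(\frac{m}{128J}\Big)^{1/2}\Sigma.
\]
Apply \eqref{rip} to each piece. Since $\tau_*^2\le8J/m$, we obtain $\tau_*\|\alpha_{\J^*}\|\le2\tau_*\|X\alpha\|+\Sigma/2$. By \eqref{Gbound}, condition \eqref{slack} holds with $\nu=1$ and $B=2\lambda^2\tau_*^2\lesssim Jv$. The columns have norm at most two, so Theorem \ref{thm:slack} applies to $(X/2,2\beta^*,\lambda/2)$. This proves the corollary.

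For the remark, each client's design has rank at most $n$ and $p$ columns of norm at least $1/2$. Hence $\|X\|^2\ge p/(4n)$. For small $t>0$, the vector $\alpha=-ts^*$ has $\G(\alpha)=t\tau_*^2$ and $\bar\Delta(\alpha)\le2t^2\tau_*^2$. So \eqref{C} requires $\kappa^2\le2$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
For the identity design, \eqref{Gbound} gives \eqref{slack} with $\nu=1$ and $B=\lambda^2\tau_*^2/2$. As $mJ^*\le m^2\tau_*^2/4$, Theorem \ref{thm:slack} yields
\begin{equation}\label{idup}
\EE\|\hat\beta_\lambda-\beta^*\|^2\lesssim\lambda^2\tau_*^2+p+pm\lambda^{2-q}\qquad\text{for }\lambda\ge20m.
\end{equation}
Let $A=(pm/\tau^2)^{1/q}\ge1$. The last term of $\Psi_q$ equals $A^2\tau^2=pmA^{2-q}$. Part (i) follows with $\lambda=20m+A$ if $m\tau^2\le p$, and with $\lambda=0$ otherwise.

For (ii), let $\PP_A\in\mathcal P_q$ have symmetric entries whose absolute value is $A$ with probability $A^{-q}/2$, and $1/2$ otherwise. Call an entry of size $A$ a \emph{spike}. The number $Z$ of spikes is binomial with mean $\tau^2/2$. Let $G$ be the smallest gap, over nonuniform rows of $\beta^*$, between an extreme value and a different value in the same row. Scale $\beta^0$ so that $G^2\ge4(m^2+A^2)\tau^2$.

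We have $\hat\alpha=\eps-\lambda\hat s$ with $\hat s\in\partial\R(\hat\beta_\lambda)$. The following bounds hold simultaneously for all $\lambda\ge0$:
\begin{enumerate}
\item[(a)] $\|\hat\alpha\|^2\ge\sum_j\ip{\one}{\eps_j}^2/m$, and the right side has mean at least $p/4$;
\item[(b)] $\|\hat\alpha\|^2\ge pm/16$ if $\lambda\le m/8$;
\item[(c)] $\|\hat\alpha\|^2\ge ZA^2/4$ if $\lambda\le A/2$;
\item[(d)] $\|\hat\alpha\|^2\ge\min\{\lambda^2\tau^2,G^2/4\}$ on the event $\Omega=\{\ip{s^*}{\eps}\le0\}$.
\end{enumerate}
The first three follow from \eqref{sub}; for (b), note that $\|\hat\alpha_j\|_1\ge m/2-2\lambda$. For (d), suppose $\|\hat\alpha\|<G/2$. For each $j\in\J^*$, the largest and smallest entries of $\hat\beta_j$ then lie in the corresponding extreme sets of $\beta_j^*$. Hence $\ip{s^*}{\hat s}=\tau^2$. On $\Omega$ this gives $\ip{s^*}{\hat\alpha}\le-\lambda\tau^2$, and so $\|\hat\alpha\|\ge\lambda\tau$.

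By symmetry, $\Omega$ has probability at least $1/2$ given the absolute values of the noise. By (b) and (d), $\inf_\lambda\|\hat\alpha\|^2\ge\min\{pm,m^2\tau^2\}/64$ on $\Omega$. By (c) and (d), the risk at every fixed $\lambda$ is at least $A^2\tau^2/8$. With (a), this proves the first claim.

On $\Omega$ we also have $\inf_\lambda\|\hat\alpha\|^2\ge A^2\min\{Z,\tau^2\}/4$. If $\tau\ge1$, the Paley--Zygmund inequality gives $\PP(Z\ge\tau^2/4)\ge1/12$, and the second claim follows. \qed

\subsection{Proof of Theorem \ref{thm:all}}
Let $A=(pm^2/J)^{1/q}$. The third term of the rate equals $A^2J/m=pmA^{2-q}$, so the upper bound follows from \eqref{idup}.

For the Gaussian bound, tie together two disjoint groups of $\lceil m/4\rceil$ entries in each of the first $J$ rows, and make the other rows uniform. This defines a subspace of dimension $d\ge p+J(m-1)/2$. Requiring the two groups to be strictly largest and strictly smallest gives a nonempty open cone in that subspace, contained in $\Theta_J$. The cone contains balls of arbitrarily large radius. Under $\mathcal N(0,1/4)$ noise, which belongs to $\mathcal P_q$, the minimax risk over a $d$-dimensional ball tends to $d/4$ as the radius grows. This gives the lower bound of order $p+Jm$.

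It remains to obtain the term $A^2J/m$. If $J>p/2$ it is at most $2Jm$, so assume $J\le p/2$. Fix $f$ with finite worst-case risk $\rho^2$, and put $\omega=\rho\sqrt{m/J}$. If $\omega>A/4$, then $\rho^2>A^2J/(16m)$. Assume therefore that $\omega\le A/4$.

The Moreau envelope $M(y)=\min_\beta\{\|y-\beta\|^2/2+f(\beta)\}$ is convex and differentiable, and its gradient $\nabla M(y)=y-\hat\beta^f(y)$ is $1$-Lipschitz \cite{Moreau}. Zero noise belongs to $\mathcal P_q$, so $\|\nabla M\|\le\rho$ on $\Theta_J$. Since $\Theta_J$ is a cone,
\begin{equation}\label{env}
M(\beta)-M(0)\le\rho\|\beta\|\qquad\text{for }\beta\in\Theta_J.
\end{equation}

Fix $t>0$. An \emph{atom} is a vector with a single nonzero row, whose entries are $\pm t/2$, each sign occurring at least $m/4$ times. Start from zero, and keep adding an atom in an unused row as long as some such addition increases $M$ by more than $t\omega/2$. After $J$ additions we would have
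\[
M(\beta)-M(0)>Jt\omega/2=\rho\|\beta\|,
\]
contrary to \eqref{env}. The procedure therefore stops at some $\beta^*\in\Theta_J$ with more than $p/2$ unused rows. Every atom $b$ in an unused row satisfies $M(\beta^*+b)\le M(\beta^*)+t\omega/2$.

Let the noise have law $\PP_A$, and put $r=\nabla M(\beta^*+\eps)$, so that $\|r\|\le\rho+\|\eps\|$. By convexity,
\[
M(\beta^*+b)\ge M(\beta^*+\eps)+\ip{r}{b-\eps}\ge M(\beta^*)+\ip{r}{b}-(2\rho+\|\eps\|)\|\eps\|.
\]
The noise is bounded, so $\ip{r}{b}\le t\omega/2+K_0$ for a deterministic $K_0$ that does not depend on $t$.

Since $m\ge4$, each vector $\pm te_{jk}$ is the sum of two atoms in row $j$ that agree at $k$ and are opposite elsewhere. Hence $|r_{jk}|\le\omega+2K_0/t$ in every unused row, and this is at most $A/2$ for large $t$. As $\hat\beta^f-\beta^*=\eps-r$, each spike in an unused row contributes at least $A^2/4$ to the loss. Therefore
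\[
\rho^2\ge\frac{pm}{2}\cdot\frac{A^{-q}}2\cdot\frac{A^2}4=\frac{A^2J}{16m},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:cgl}}
Take the law $\PP_A$ with $A=m^{2/q}$. The expected number of spikes is $J/2$, and $JA^2=pm^{4/q-1}$. Let $\beta^*\in\Theta_J$ have $J$ nonuniform rows, each with range at least $A$. The error in row $j$ is $\eps_j-\lambda s_j$, where $s_j\perp\one$ and $\|s_j\|\le1$, with equality if the fitted row is nonuniform.

Bound (a) above still gives risk at least $p/4$. This suffices if $A<8\sqrt m$, since then $JA^2<64p$. If $\lambda\le A/2$, the spikes give risk at least $JA^2/8$.

Finally, suppose $A\ge8\sqrt m$ and $\lambda>A/2$, and let $j\in\J^*$. The error in row $j$ has norm at least $A/2$ if the fitted row is uniform, and at least $\lambda-\|\eps_j\|$ otherwise. By Markov's inequality, $\|\eps_j\|\le2\sqrt m\le A/4$ with probability at least $3/4$. The risk is therefore at least $3JA^2/64$. \qed

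\end{document}
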